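# Stepsizes for the Relaxation Method That Are Safe under Every Shared Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation method for generalized Nash equilibrium problems moves towards a regularized best response, with a stepsize that is usually driven to zero or found by a line search. We ask which stepsizes work without a line search, whatever the shared convex constraints are. For games with quadratic interaction and arbitrary convex private costs, the answer is a threshold $t^*$ given by a numerical radius. All nonsummable stepsizes in $(0,1]$ with supremum below $t^*$ lead to a normalized equilibrium if one exists. Stepsizes with infimum above $t^*$ fail under linear constraints that link two copies of the game; for a single copy, the threshold is sharp up to a factor of two. For positive definite interaction and a constant stepsize, we determine the worst-case reduction of the Nikaido-Isoda merit function in $k$ steps, again for two copies, up to a factor of four. For nonquadratic smooth interaction, we obtain global convergence under a linear matrix inequality, and local linear convergence for constant stepsizes below the threshold of a positive definite Jacobian.

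**Key Words:** Generalized Nash equilibrium problem; Relaxation method; Regularized Nikaido-Isoda function; Numerical radius; Rate of convergence.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the players compete under constraints that they have to satisfy together, such as emission caps or network capacities, see [5]. A standard solver is the relaxation method of Uryasev and Rubinstein [15], which repeatedly moves part of the way towards a joint best response. The stepsize tends to zero in [15], comes from an exact line search in [10], and comes from an Armijo-type rule in the regularized method of von Heusinger and Kanzow [9].

For quadratic games, the convergence condition in [9, Corollary 3.3] involves a single matrix and does not mention the constraints. The constraints do enter the line search, where each trial stepsize costs one constrained optimization problem. This suggests a question: *which stepsizes can be used without a line search, whatever the shared constraints are?*

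We first fix the setting. Player $\nu\in\{1,\dots,N\}$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and minimizes
$$\theta_\nu(x)=f_\nu(x^\nu)+\phi_\nu(x)$$
subject to the shared constraint $x\in X$. We call $f_\nu$ the *private cost* and $\phi_\nu$ the *interaction*. The following conditions are always in force.

**Assumption 1.1** *(a) $X\ne\emptyset$ is closed and convex, and each $f_\nu:\mathbb R^{n_\nu}\to\mathbb R$ is convex.*

*(b) On a product $O_1\times\dots\times O_N\supseteq X$ of open convex sets, each $\phi_\nu$ is twice continuously differentiable and convex in $x^\nu$.*

For a fixed $\alpha>0$, the regularized Nikaido-Isoda function is
$$\Psi_\alpha(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]-\frac\alpha2\|x-y\|^2 .$$
For $x\in X$, let $y_\alpha(x)$ be the unique maximizer of $\Psi_\alpha(x,\cdot)$ on $X$, and let $V_\alpha(x)$ be the maximal value. The zeros of $V_\alpha$ in $X$ are the *normalized Nash equilibria*, and each of them solves the GNEP [9]. The relaxation method reads
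$$x^{k+1}:=x^k+t_k\big(y_\alpha(x^k)-x^k\big),\qquad t_k\in(0,1]. \tag{1}$$

We say that the game has the *interaction matrix* $A=(A_{\nu\mu})$ if
$$\phi_\nu(x)=\tfrac12(x^\nu)^TA_{\nu\nu}x^\nu+\sum_{\mu\ne\nu}(x^\nu)^TA_{\nu\mu}x^\mu$$
with symmetric positive semidefinite blocks $A_{\nu\nu}$. Linear terms are part of $f_\nu$. With such a matrix we associate
$$D=D(A):=\operatorname{diag}(A_{11},\dots,A_{NN})+\alpha I,\qquad M:=D^{-1/2}AD^{-1/2},$$
and the quantities
$$w(t):=\max_{0\ne z\in\mathbb C^n}\Big|1-t\,\frac{z^HAz}{z^HDz}\Big|,\qquad t^*:=\sup\{t\ge0\mid w(t)\le1\},\qquad \rho(t):=\max\{w(t)^2,\,1-t\}. \tag{2}$$
Thus $w(t)$ is the numerical radius of $I-tM$. None of these quantities depends on $X$ or on the private costs. For games with interaction matrix $A$, we prove the following.

- If $\sup_kt_k<t^*$ and $\sum_kt_k=\infty$, then (1) converges to a normalized Nash equilibrium whenever one exists (Theorem 5.1).
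- Every constant stepsize $t\in(0,1]$ gives $V_\alpha(x^k)\le4\rho(t)^kV_\alpha(x^0)$ (Theorem 5.2).
- If the constraints may link two copies of the game, then $t^*$ cannot be increased and, for positive definite $A$, the rate $\rho(t)$ cannot be decreased (Theorem 5.3). For a single copy, $t^*$ cannot be increased by more than a factor of two (Proposition 5.4).

For two copies, linear constraints are therefore the worst case for the threshold: corners, curved boundaries, nonsmooth costs and varying stepsizes do not lower it. Principles of this kind often fail. For instance, the heavy ball method tuned on quadratic functions can cycle on other strongly convex functions [12].

Let us compare these results with earlier work. In the variables $D^{1/2}x$, iteration (1) is a relaxed forward-backward method with forward operator $M$. If $M$ is $\beta$-cocoercive, meaning that $u^TMu\ge\beta\|Mu\|^2$ for all $u$, splitting theory gives convergence for $\beta>1/4$ and $t<2-1/(2\beta)$, see [2, 8]. The descent approach of Fukushima [6] and of [9] covers every positive definite $A$. However, even without constraints, a stepsize that never increases $V_\alpha$ is then at most $2\beta$, with $\beta$ the best cocoercivity constant. We always have $t^*\ge2\beta\ge2-1/(2\beta)$. The ratio $t^*/\beta$ can grow linearly with the number of players, and $t^*$ can be positive when $M$ is not cocoercive at all. For symmetric positive semidefinite $A$, the condition $t<t^*$ says that $2D-tA$ is positive definite, which for linear complementarity problems goes back to Mangasarian [13].

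Two recent papers are also close. Ghosh [7] proves that continuous-time best-response dynamics converge in strictly monotone games with bilinear interaction and no shared constraints, and shows that they can cycle in nonquadratic strongly monotone games. Latafat, Tatarenko and Bemporad [11] treat monotone games by replacing the relaxation step with a correction step, and require $\alpha$ to exceed a coupling constant. Here we keep iteration (1) and allow every $\alpha>0$.

Our tools have well-known sources. The numerical radius is classical in the analysis of linear iterations [4], and we use Ando's characterization of it [1]. Combining a quadratic Lyapunov function with subgradient inequalities is an idea from absolute stability theory [16]. In particular, Lemma 2.2 (c) is a relative of the weighted off-by-one inequality in [12].

The paper is organized as follows. Section 2 analyses a single relaxation step. Section 3 introduces a matrix inequality and relates it to the numerical radius. Section 4 proves convergence for general smooth interaction, and Section 5 gives the sharp results for quadratic interaction. Examples and final remarks follow in Sections 6 and 7.

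As to notation, a real matrix is called positive (semi)definite if its symmetric part is. The symbols $\succeq$ and $\succ$ are reserved for symmetric or Hermitian matrices, and $\|u\|_Z^2:=u^TZu$ for $Z\succeq0$. We write $z^H$ for the conjugate transpose and $\partial h$ for the convex subdifferential.

## 2 Properties of the Regularized Best Response

Let $h(x):=\sum_\nu f_\nu(x^\nu)$ for $x\in X$ and $h(x):=+\infty$ otherwise. Define a vector $F(x,y)$ and a matrix $A(x,y)$ by their blocks
$$F_\nu(x,y):=\nabla_{x^\nu}\phi_\nu(y^\nu,x^{-\nu}),\qquad A_{\nu\mu}(x,y):=\nabla^2_{x^\nu x^\mu}\phi_\nu(y^\nu,x^{-\nu}).$$
For $f_\nu=0$, this matrix is the transpose of the one in [9, Corollary 3.4]. For $x\in X$, we abbreviate
$$y:=y_\alpha(x),\qquad d:=y-x,\qquad g:=-F(x,y)-\alpha d,\qquad b:=h(x)-h(y)+g^Td .$$
The same quantities at a point $x_+$ or at an iterate $x^k$ carry the corresponding index. We begin with some elementary facts, most of which are known, cf. [9, Proposition 2.1].

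**Proposition 2.1** *For $x\in X$, we have:*

*(a) $g\in\partial h(y)$ and $b\ge0$.*

*(b) $x$ is a normalized Nash equilibrium if and only if $d=0$.*

*(c) $y,d,g,b$ depend continuously on $x\in X$.*

*(d) If the game has the interaction matrix $A$, then $g=-Ax-Dd$ and $V_\alpha(x)=b+\frac12\|d\|_D^2$.*

**Proof.** The inclusion in (a) is the necessary and sufficient optimality condition for $y$, and $b\ge0$ is the subgradient inequality. Substituting the definitions gives
$$V_\alpha(x)=b+\frac\alpha2\|d\|^2+\sum_\nu\big[\phi_\nu(x)-\phi_\nu(y^\nu,x^{-\nu})-F_\nu(x,y)^T(x^\nu-y^\nu)\big].$$
Each bracket is nonnegative by convexity, and equals $\frac12(d^\nu)^TA_{\nu\nu}d^\nu$ in the quadratic case. This yields (b) and (d). Finally, the monotonicity of $\partial h$ and of $F(x_+,\cdot)$ implies
$$\alpha\|y_+-y\|\le\|F(x_+,y)-F(x,y)\|+\alpha\|x_+-x\|$$
for every $x_+\in X$, which gives (c). □

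The next result describes one relaxation step.

**Lemma 2.2** *Let $x\in X$, $t\in(0,1]$ and $x_+:=x+td$. Put $\Delta g:=g_+-g$ and*
$$\bar A:=\int_0^1A\big(x+\tau(x_+-x),\,y+\tau(y_+-y)\big)\,d\tau .$$
*Then $y_+-y=d_+-(1-t)d$, and:*

*(a) $\Delta g=-t\bar Ad-D(\bar A)(d_+-d)$.*

*(b) $\Delta g^T(y_+-y)\ge0$.*

*(c) $b_+\le(1-t)b+\Delta g^Td_+$.*

**Proof.** The formula for $y_+-y$ follows from $y_+=x+td+d_+$ and $y=x+d$. The derivative of $F_\nu$ in a direction $(\Delta x,\Delta y)$ is $\sum_\mu A_{\nu\mu}\Delta x^\mu+A_{\nu\nu}(\Delta y-\Delta x)^\nu$. Here $\Delta x=td$ and $\Delta y-\Delta x=d_+-d$, so integration gives (a). Part (b) is the monotonicity of $\partial h$.

For (c), we use $h(x_+)\le(1-t)h(x)+th(y)$ and $h(y_+)\ge h(y)+g^T(y_+-y)$. They give
$$b_+\le(1-t)\big(h(x)-h(y)\big)-g^T\big(d_+-(1-t)d\big)+g_+^Td_+=(1-t)b+\Delta g^Td_+ . \qquad\square$$

Part (c) uses the fact that $\partial h$ is a subdifferential, and not merely a monotone operator. Example 6.3 shows that this is indispensable.

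## 3 Main Assumption and the Numerical Radius

Given numbers $\bar t,q>0$ and a matrix $Z\succeq0$, consider the following condition on a block matrix $A$, with $D=D(A)$:
$$v^T\big[(D-\bar tA)u-Dv\big]\le q\|u\|_Z^2-\|v\|_Z^2\qquad\forall u,v\in\mathbb R^n. \tag{3}$$
This is a linear matrix inequality in $Z$. It is also affine in $A$, so it is preserved under averaging of matrices $A$.

**Assumption 3.1** *There are $\bar t\in(0,1]$, $q\in(0,1)$ with $q\ge1-\bar t$, and $Z\succ0$ such that (3) holds for all matrices $A(x,y)$ with $x,y\in X$.*

Taking $u=v$ shows that these matrices are then positive definite. To solve (3) for a single matrix, we use Ando's theorem [1], see also [3, Section 3.5]: *a complex square matrix $T$ has numerical radius at most one if and only if there is a Hermitian $Y$ with*
$$\begin{pmatrix}I+Y&T\\T^H&I-Y\end{pmatrix}\succeq0. \tag{4}$$

**Proposition 3.2** *Let $A$ be an interaction matrix, and let $\bar t,q>0$.*

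*(a) If $q\ge w(\bar t)^2$, then (3) holds for some $Z$ with $0\preceq Z\preceq D$.*

*(b) If $q>w(\bar t)^2$, there is a $Z\succ0$ such that (3) holds for all matrices in a neighbourhood of $A$.*

**Proof.** (a) Apply Ando's theorem to the real matrix $T:=(I-\bar tM)/\sqrt q$. After averaging (4) with its complex conjugate, we may assume that $Y$ is real. The diagonal blocks show that $-I\preceq Y\preceq I$. Evaluating the quadratic form of (4) at $(D^{1/2}v,-\sqrt q\,D^{1/2}u)$ gives (3) with $Z:=\frac12D^{1/2}(I-Y)D^{1/2}$.

(b) Choose $\gamma\in(0,1)$ with $\gamma^2q\ge w(\bar t)^2$, and let $Z_0$ be given by (a) for the number $\gamma^2q$. Replacing $v$ by $\gamma v$ and dividing by $\gamma$, we obtain
$$v^T(D-\bar tA)u\le\gamma q\|u\|^2_{Z_0}+\gamma\|v\|^2_{D-Z_0}.$$
Put $Z:=\gamma Z_0+\frac{1-\gamma}2D$, so that $D-Z=\gamma(D-Z_0)+\frac{1-\gamma}2D$. Then (3) holds strictly for all $(u,v)\ne0$. By compactness of the unit sphere, it persists under small perturbations of $A$. □

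We next describe the threshold more explicitly.

**Proposition 3.3** *Let $A$ be an interaction matrix, and let $S:=\frac12(A+A^T)$.*

*(a) For $t\ge0$, we have $w(t)\le1$ if and only if $t\le t^*$. If $S\succeq0$, then*
$$t^*=\inf\Big\{\frac{2\,(z^HSz)(z^HDz)}{|z^HAz|^2}\ \Big|\ z\in\mathbb C^n,\ z^HAz\ne0\Big\}.$$

*(b) $t^*>0$ if and only if $S\succeq0$ and $u^TAv=0$ for all $u,v\in\ker S$.*

*(c) If $S\succ0$, then $0<t^*<\infty$, and $w(t)<1$ for $0<t<t^*$.*

**Proof.** Write $\lambda=z^HAz/z^HDz$, and note that $\operatorname{Re}z^HAz=z^HSz$. Part (a) follows from
$$|1-t\lambda|^2=1-t\big(2\operatorname{Re}\lambda-t|\lambda|^2\big). \tag{5}$$

(b) If $t^*>0$, then (5) shows that $\operatorname{Re}\lambda\ge0$, with equality only for $\lambda=0$. Hence $S\succeq0$. For $z=u+iv$ with $u,v\in\ker S$, we have $z^HAz=2i\,u^TAv$, so $u^TAv=0$.

Conversely, split $z=z_0+z_1$ orthogonally, with $z_0$ in the complex kernel of $S$. Then $z_0^HAz_0=0$, so $|z^HAz|\le2\|A\|\|z\|\|z_1\|$. Moreover, $z^HSz\ge c\|z_1\|^2$ for some $c>0$. The infimum in (a) is therefore positive.

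(c) By (a) and (b), we have $0<t^*<\infty$. Since $\lambda\ne0$, the function (5) is strictly convex in $t$. It is at most one at $0$ and at $t^*$, hence less than one in between. The maximum in (2) is attained, so $w(t)<1$. □

If $M$ is $\beta$-cocoercive, then $\operatorname{Re}\lambda\ge\beta|\lambda|^2$, and (5) gives $t^*\ge2\beta$, as stated in the introduction. Cocoercivity forces $Av=0$ for all $v\in\ker S$, which is strictly stronger than the condition in (b).

## 4 Algorithm and Convergence

The following method evaluates $y_\alpha$ once per iteration.

**Algorithm 4.1** *(Relaxation method without line search)*

*(S.0) Choose $x^0\in X$ and $\bar t\in(0,1]$. Put $k:=0$.*

*(S.1) Compute $d^k:=y_\alpha(x^k)-x^k$.*

*(S.2) Choose any $t_k\in(0,\bar t\,]$.*

*(S.3) Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).*

The iterates stay in $X$ by convexity. The values $V_\alpha(x^k)$ need not decrease, so we work with the merit function
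$$U(x):=(1-\bar t)\,b+q\|d\|_Z^2 .$$
Although (3) involves only $\bar t$, this function decreases for every smaller stepsize as well.

**Lemma 4.2** *Let $0<t\le\bar t\le1$, $q>0$ and $q\ge1-\bar t$. If the matrix $\bar A$ from Lemma 2.2 satisfies (3), then*
$$U(x+td)\le\Big(1-\frac t{\bar t}(1-q)\Big)U(x).$$

**Proof.** Put $s:=t/\bar t$, $D:=D(\bar A)$ and $\bar d:=d+(d_+-d)/s$. Lemma 2.2 (a) says that $\Delta g/s=(D-\bar t\bar A)d-D\bar d$. Hence (3) gives
$$\Delta g^T\bar d\le sq\|d\|_Z^2-s\|\bar d\|_Z^2. \tag{6}$$
Choose $c\in[0,1]$ with $c(1-t)=1-\bar t$. Comparing the coefficients of $d$ and $d_+$ shows that
$$\bar d=c\,d_++(1/s-c)\big(d_+-(1-t)d\big).$$
Since $1/s\ge c$, parts (b) and (c) of Lemma 2.2 imply
$$\Delta g^T\bar d\ge c\,\Delta g^Td_+\ge c\,b_+-(1-\bar t)b .$$
We combine this with (6) and add $(1-s)q\|d\|_Z^2$ to both sides. The result is
$$c\,b_++s\|\bar d\|_Z^2+(1-s)q\|d\|_Z^2\le U(x). \tag{7}$$

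Let $r:=1-s+sq$. Then $r\ge1-t$, so $rc\ge1-\bar t$. Since $d_+=(1-s)d+s\bar d$, the triangle and Cauchy-Schwarz inequalities give
$$q\|d_+\|_Z^2\le r\big(s\|\bar d\|_Z^2+(1-s)q\|d\|_Z^2\big).$$
Multiplying (7) by $r$ and using $b_+\ge0$, we obtain $U(x_+)\le rU(x)$. □

This leads to global convergence.

**Theorem 4.3** *Under Assumption 3.1, the game has exactly one normalized Nash equilibrium $x^*$. If Algorithm 4.1 uses the number $\bar t$ from that assumption and $\sum_kt_k=\infty$, then $x^k\to x^*$ and*
$$\|x^k-x^*\|^2\le C^2\,U(x^0)\prod_{j<k}\Big(1-\frac{t_j}{\bar t}(1-q)\Big),\qquad C:=\frac{2\bar t}{(1-q)\sqrt{q\,\lambda_{\min}(Z)}}. \tag{8}$$

**Proof.** Let $P_k$ denote the product in (8), so that $P_k\to0$. Each matrix $\bar A$ is an average of matrices satisfying (3). Lemma 4.2 therefore gives
$$q\lambda_{\min}(Z)\|d^k\|^2\le U(x^k)\le P_kU(x^0).$$
Since $1-\sqrt r\ge(1-r)/2$ for $r\in[0,1]$, it follows that
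$$\|x^{k+1}-x^k\|=t_k\|d^k\|\le C\sqrt{U(x^0)}\,\big(\sqrt{P_k}-\sqrt{P_{k+1}}\big). \tag{9}$$
Thus $\{x^k\}$ converges to a point $x^*\in X$ satisfying (8). Since $d^k\to0$, this point is a normalized Nash equilibrium by Proposition 2.1.

Every normalized Nash equilibrium solves $0\in F(x,x)+\partial h(x)$. The map $x\mapsto F(x,x)$ has the positive definite Jacobian $A(x,x)$ on $X$, so it is strictly monotone there. This proves uniqueness. □

Near an equilibrium, only one matrix has to be examined. The next result uses the positive definiteness condition of [9, Theorem 3.2]. It needs no constraint qualification and no strict complementarity.

**Corollary 4.4** *Let $x^*$ be a normalized Nash equilibrium at which $A(x^*,x^*)$ is positive definite, and define $t^*$ and $\rho$ from this matrix. Let $\bar t\in(0,1]$ satisfy $\bar t<t^*$, and let $\rho(\bar t)<q<1$. Then there is a $Z\succ0$ such that (8) holds whenever $x^0\in X$ is sufficiently close to $x^*$ and $\sum_kt_k=\infty$. In particular, $t_k\equiv\bar t$ gives $\|x^k-x^*\|^2=O(q^k)$.*

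**Proof.** By Proposition 3.2 (b), there are $Z\succ0$ and a ball $\mathcal N$ around $x^*$ such that (3) holds for $A(x,y)$ whenever $x,y\in\mathcal N$. Choose $\delta>0$ so that $x\in X$ and $\|x-x^*\|\le\delta$ imply $x,y_\alpha(x)\in\mathcal N$. Since $U$ is continuous and $U(x^*)=0$, all $x^0\in X$ near $x^*$ satisfy
$$\|x^0-x^*\|+C\sqrt{U(x^0)}\le\delta .$$
Suppose that $x^0,\dots,x^k$ lie within distance $\delta$ of $x^*$. Then Lemma 4.2 applies to the first $k$ steps, so (9) holds for the indices $0,\dots,k$. Summation gives $\|x^{k+1}-x^*\|\le\delta$. By induction, the proof of Theorem 4.3 applies to the whole sequence. Its limit is $x^*$ by strict monotonicity on $\mathcal N$. □

## 5 Sharp Results for Quadratic Interaction

In this section, the game has an interaction matrix $A$, while $X$ and the private costs remain arbitrary. The first theorem does not require $A$ to be positive definite. Its proof uses a second Lyapunov function, which is centred at an equilibrium.

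**Theorem 5.1** *Suppose that a normalized Nash equilibrium exists. If Algorithm 4.1 is run with $\bar t<t^*$ and $\sum_kt_k=\infty$, then $\{x^k\}$ converges to a normalized Nash equilibrium, and $\sum_kt_kV_\alpha(x^k)<\infty$.*

**Proof.** Choose $\hat t\in(\bar t,t^*)$, and let $Z_0$ be given by Proposition 3.2 (a) for $\hat t$ and $q=1$. Put $\sigma:=\bar t/\hat t$, $\varepsilon:=(1-\sigma)/2$ and $Z:=\sigma Z_0+\varepsilon D\succ0$. We add $\sigma$ times inequality (3) for $\hat t$ to $1-\sigma$ times the identity
$$v^TD(u-v)=\tfrac12\big(\|u\|_D^2-\|v\|_D^2-\|u-v\|_D^2\big).$$
This gives
$$v^T\big[(D-\bar tA)u-Dv\big]\le\|u\|_Z^2-\|v\|_Z^2-\varepsilon\|u-v\|_D^2\qquad\forall u,v\in\mathbb R^n. \tag{10}$$

Let $x^*$ be any normalized Nash equilibrium, so that $g^*:=-Ax^*\in\partial h(x^*)$. For $x\in X$, define
$$u:=y-x^*,\qquad p:=g-g^*=-A(x-x^*)-Dd,\qquad m:=h(y)-h(x^*)-(g^*)^Tu,$$
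$$E(x):=p^Tu-(1-\bar t)m+\|u\|_Z^2 .$$
The subgradient inequalities at $x^*$ and at $y$ give $0\le m\le p^Tu$. Hence
$$\|u\|_Z^2\le E(x)\le p^Tu+\|u\|_Z^2. \tag{11}$$

We show that $E$ does not increase in a step $x_+=x+td$ with $0<t\le\bar t$. Put $s:=t/\bar t$, $\delta:=y_+-y$ and $\bar u:=u+\delta/s$. Lemma 2.2 gives $\Delta g=-tAd-D(\delta-td)$, and therefore
$$\Delta g+tp=-tAu-D\delta=s\big[(D-\bar tA)u-D\bar u\big].$$
By convexity, $\|u_+\|_Z^2\le(1-s)\|u\|_Z^2+s\|\bar u\|_Z^2$. Together with (10), this yields
$$\bar u^T(\Delta g+tp)\le\|u\|_Z^2-\|u_+\|_Z^2-\frac\varepsilon s\|\delta\|_D^2 .$$
For a lower bound, we use $\delta^T\Delta g\ge0$, $p^Tu\ge0$ and the subgradient inequality $p^T\delta\le m_+-m$:
$$\begin{aligned}\bar u^T(\Delta g+tp)&=u_+^T\Delta g+(1/s-1)\,\delta^T\Delta g+t\,p^Tu+\bar t\,p^T\delta\\&\ge p_+^Tu_+-p^Tu-(1-\bar t)\,p^T\delta\\&\ge p_+^Tu_+-p^Tu-(1-\bar t)(m_+-m).\end{aligned}$$
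The two bounds show that
$$E(x^{k+1})\le E(x^k)-\frac{\varepsilon\bar t}{t_k}\|\delta^k\|_D^2,\qquad\delta^k:=y^{k+1}-y^k. \tag{12}$$

By (11) and (12), the sequence $\{y^k\}$ is bounded and $\sum_k\|\delta^k\|^2/t_k<\infty$. Since $d^{k+1}=(1-t_k)d^k+t_k(\delta^k/t_k)$, we have
$$\|d^{k+1}\|^2\le(1-t_k)\|d^k\|^2+\|\delta^k\|^2/t_k .$$
Thus $\|d^k\|^2$ converges and $\sum_kt_k\|d^k\|^2<\infty$. Because $\sum_kt_k=\infty$, it follows that $d^k\to0$. Consequently, $\{x^k\}$ has an accumulation point, and this point is a normalized Nash equilibrium. We now take it as $x^*$. By (11), $E(x^k)$ tends to zero along a subsequence, and by (12) along the whole sequence. Hence $y^k\to x^*$ and $x^k\to x^*$.

Finally, $\|\Delta g^k\|\le c\,(t_k\|d^k\|+\|\delta^k\|)$ for a constant $c$, and $\|d^{k+1}\|\le\|d^k\|+\|\delta^k\|/t_k$. Lemma 2.2 (c) gives
$$b_{k+1}\le(1-t_k)b_k+2c\big(t_k\|d^k\|^2+\|\delta^k\|^2/t_k\big).$$
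So $\sum_kt_kb_k<\infty$, and Proposition 2.1 (d) completes the proof. □

We next bound the rate. For $X=\mathbb R^n$ and $f_\nu=0$, the following estimate is a consequence of Berger's power inequality for the numerical radius [14]. Constraints and private costs only add the term $1-t$ to the definition of $\rho(t)$.

**Theorem 5.2** *For every constant stepsize $t\in(0,1]$ and every $x^0\in X$,*
$$V_\alpha(x^k)\le4\,\rho(t)^k\,V_\alpha(x^0)\qquad\forall k\ge0 .$$

**Proof.** The number $q:=\rho(t)$ is positive, because $w(1)=0$ would mean $A=D$, which is impossible for $\alpha>0$. Let $Z$ be given by Proposition 3.2 (a) for $\bar t=t$. Parts (a) and (c) of Lemma 2.2 yield
$$b_{k+1}+\|d^{k+1}\|_D^2\le(1-t)b_k+(d^{k+1})^T(D-tA)d^k. \tag{13}$$
By (3), the numbers $W_k:=b_k+\|d^k\|_Z^2$ satisfy $W_{k+1}\le qW_k$. Since $Z\preceq D$, we also have $W_0\le2V_\alpha(x^0)$. Applying (3) with $u=d^k$ and $v=d^{k+1}/2$ gives
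$$(d^{k+1})^T(D-tA)d^k\le2q\|d^k\|_Z^2+\tfrac12\|d^{k+1}\|_D^2 .$$
Inserting this into (13), we obtain $V_\alpha(x^{k+1})\le2qW_k\le4q^{k+1}V_\alpha(x^0)$. □

To show that these results are sharp, let each player act in two identical markets. Player $\nu$ then controls $(x^\nu,\tilde x^\nu)$ and has the interaction $\phi_\nu(x)+\phi_\nu(\tilde x)$, and the shared constraint may link the two markets. Denote the resulting interaction matrix by $A^{(2)}$. The quotients in (2) for $A^{(2)}$ include those for $A$ and are convex combinations of them. So both matrices have the same $w$, $t^*$ and $\rho$.

**Theorem 5.3** *(a) If $\inf_kt_k>t^*$, there is a game with interaction matrix $A^{(2)}$, zero private costs and a two-dimensional subspace $X$ such that $0$ is the only normalized Nash equilibrium and $\|x^k\|\to\infty$ for every $x^0\in X\setminus\{0\}$.*

*(b) If $A$ is positive definite, then for every constant stepsize $t\in(0,1]$ and every $k\ge1$,*
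$$\rho(t)^k\le\sup\frac{V_\alpha(x^k)}{V_\alpha(x^0)}\le4\rho(t)^k ,$$
*where the supremum is over all games with interaction matrix $A^{(2)}$ and all $x^0\in X$ with $V_\alpha(x^0)>0$.*

**Proof.** Identify $(x,\tilde x)$ with $x+i\tilde x\in\mathbb C^n$. Take $z$ with $z^HDz=1$, and put $\lambda:=z^HAz$, $X:=\mathbb Cz$ and $f_\nu:=0$. At the point $\xi z$, the condition $g\in\partial h(y)$ reads $z^H(\xi Az+Dd)=0$. Hence $d=-\lambda\xi z$ and $b=0$, so
$$\xi_{k+1}=(1-t_k\lambda)\xi_k,\qquad V_\alpha(\xi z)=\tfrac12|\lambda\xi|^2. \tag{14}$$

(a) Let $\underline t:=\inf_kt_k$, and choose $z$ with $|1-\underline t\lambda|=w(\underline t)>1$. Then $\lambda\ne0$. The convex function $t\mapsto|1-t\lambda|$ equals one at $t=0$, so $|1-t_k\lambda|\ge w(\underline t)$ for all $k$. The claim follows from (14).

(b) The upper bound is Theorem 5.2. Choosing $z$ with $|1-t\lambda|=w(t)$ in (14) gives the ratio $w(t)^{2k}$.

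For the other term of $\rho(t)$, take a unit vector $e\in\mathbb R^n$ in the first market, let $X:=\{\xi e\mid0\le\xi\le1\}$, and use the private costs $\kappa(e^\nu)^Tx^\nu$. For large $\kappa$, we have $y_\alpha\equiv0$ on $X$ and
$$V_\alpha(\xi e)=\kappa\xi+\xi^2e^T\big(A-\tfrac12D\big)e .$$
Starting from $e$, we get $x^k=(1-t)^ke$. The ratio therefore tends to $(1-t)^k$ as $\kappa\to\infty$. □

If $M$ is normal, then $w(t)$ is the spectral radius of $I-tM$, so every constant stepsize $t>t^*$ already fails for the unconstrained single game. In general, dispensing with the second market costs at most a factor of two.

**Proposition 5.4** *Let $2t^*<t\le1$. There are a subspace $X\subseteq\mathbb R^n$ of dimension at most two and a point $x^0\in X$ for which the constant stepsize $t$ gives unbounded iterates in the game with interaction matrix $A$ and zero private costs.*

**Proof.** In the variables $D^{1/2}x$, the iteration matrix on a subspace $X$ is $I-tM_X$, where $M_X$ is the orthogonal compression of $M$ to $X$. Suppose that its spectral radius is at most one whenever $\dim X\le2$. Put $L:=2/t$. It suffices to show that $|\lambda|^2\le2L\operatorname{Re}\lambda$ for all $\lambda=z^HMz$ with $\|z\|=1$, since (5) then gives the contradiction $t/2\le t^*$.

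One-dimensional subspaces give $0\le u^TMu\le L$ for real unit vectors $u$, which settles the case $n=1$. Otherwise, let $X$ be a plane containing $\operatorname{Re}z$ and $\operatorname{Im}z$. In a suitable orthonormal basis,
$$M_X=\begin{pmatrix}s_1&\kappa\\-\kappa&s_2\end{pmatrix},\qquad s_1,s_2\in[0,L].$$
From $\det(I-tM_X)\le1$, we obtain $2\kappa^2\le L(s_1+s_2)$. Let $a_1,a_2$ be the squared moduli of the coordinates of $z$ in this basis. Then $a_1+a_2=1$, $\operatorname{Re}\lambda=s_1a_1+s_2a_2$ and $(\operatorname{Im}\lambda)^2\le4\kappa^2a_1a_2$. Therefore
$$|\lambda|^2\le2L(s_1a_1^2+s_2a_2^2)+2L(s_1+s_2)a_1a_2=2L\operatorname{Re}\lambda . \qquad\square$$

## 6 Examples

For comparison with a line search, note that $X=\mathbb R^n$ and $f_\nu=0$ give $d=-D^{-1}Ax$ and
$$V_\alpha(x+td)=V_\alpha(x)-t\,d^TAd+\tfrac12t^2\|Ad\|_{D^{-1}}^2. \tag{15}$$

**Example 6.1** Let $\phi_1=\frac12x_1^2+x_1x_2$ and $\phi_2=-x_1x_2$. Then $z^HAz=|z_1|^2+2i\operatorname{Im}(\bar z_1z_2)$, and Proposition 3.3 gives
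$$t^*=\inf_{z_1\ne0}\frac{2\big((1+\alpha)|z_1|^2+\alpha|z_2|^2\big)}{|z_1|^2+4|z_2|^2}=\frac\alpha2 .$$
So Theorem 5.1 applies for $\bar t<\alpha/2$. On the other hand, consider the unconstrained game at the point where $d=(0,1)^T$. By (15), every positive step increases $V_\alpha$, so a line search on $V_\alpha$ breaks down there. ◊

**Example 6.2** Let an even number $N$ of players control one variable each, and let $\alpha\le1$. Let $e$ be the vector with all entries $N^{-1/2}$, and obtain $e'$ from $e$ by changing half of the signs. The matrix
$$A:=I+N\big(ee^T+ee'^T-e'e^T\big)$$
is positive definite, and $D=(2+\alpha)I$. For a unit vector $z$ and $a:=|e^Tz|^2$, we have $\operatorname{Re}z^HAz=1+Na$ and $(\operatorname{Im}z^HAz)^2\le4N^2a(1-a)$. Hence
$$\frac{|z^HAz|^2}{\operatorname{Re}z^HAz}\le1+Na+4N(1-a)\le4N+1 .$$
By (5) and Theorem 5.2, the stepsize $t=(2+\alpha)/(4N+1)$ gives
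$$V_\alpha(x^k)\le4\Big(1-\frac1{4N+1}\Big)^kV_\alpha(x^0)$$
for all constraints and private costs. In contrast, $Ae'=e'+Ne$. At the point of the unconstrained game where $d=e'$, formula (15) shows that $V_\alpha$ decreases only for $t<2(2+\alpha)/(N^2+1)$. ◊

**Example 6.3** Let $\phi_1=\frac12x_1^2-ax_1x_2$ and $\phi_2=\frac12x_2^2+ax_1x_2$ with $a>2+\alpha$. If $\mathbb R^2$ is identified with $\mathbb C$, then $A$ is multiplication by $1+ia$, and $t^*=2(1+\alpha)/(1+a^2)>0$.

Now replace $\partial h$ in the inclusion $-Ax-D(y-x)\in\partial h(y)$ by the maximal monotone map $y\mapsto-i(1+\alpha)y$. The solution is $y=\gamma x$ with
$$\operatorname{Re}\gamma=\frac{\alpha+a}{2(1+\alpha)}>1 .$$
The relaxed iteration then diverges from every $x^0\ne0$ for every constant $t>0$. Thus an argument that uses only the monotonicity of the normal cone, or the firm nonexpansiveness of the projection, cannot justify any stepsize for this game. ◊

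**Example 6.4** The internet switching game of [9, Example 6.2] has $\phi_\nu(x)=x_\nu-x_\nu/(x_1+\dots+x_N)$ and the equilibrium $x^*_\nu=(N-1)/N^2$. With $\mathbf 1$ the vector of ones,
$$A(x^*,x^*)=\frac{N^2}{(N-1)^2}\Big(I+\frac{N-2}N\mathbf 1\mathbf 1^T\Big),\qquad t^*=\frac4N+\frac{2\alpha(N-1)}{N^2}.$$
For $N=10$ and $\alpha=10^{-4}$, the local threshold in Corollary 4.4 is about $0.4$. This agrees with [9, Tables 2 and 3], where the line search rejects $1$ and $1/2$ and accepts $1/4$, while forced full steps cycle. ◊

## 7 Final Remarks

For games with quadratic interaction, a numerical radius that does not depend on the constraints can replace the line search in the relaxation method. The resulting threshold is exact for two linked copies of a game, and so is the rate of $V_\alpha$ in the positive definite case.

Some questions remain open. For a single copy with a nonnormal matrix $M$, we have located the threshold only between $t^*$ and $2t^*$. For nonquadratic interaction, Assumption 3.1 is only shown to be sufficient, and the cycles found in [7] suggest that a sharp global condition must involve more than the individual Jacobians. Finally, our results do not cover line searches that occasionally accept steps beyond $t^*$, as happens in [9, Table 4]. It would be useful to know which patterns of such long steps remain safe under every shared constraint.
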